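# Score-based Neural Network Generative Models for Sub-Gaussian Distributions: Generalization without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Fu and Lee on score-based generative models (SGMs) for sub-Gaussian distributions on $\mathbb R^d$. It asserts that a ReLU network trained on $n$ samples, with early stopping at $t_0$, has score error $\tilde O(n^{-1}t_0^{-d/2})$ and total variation error $\tilde O(n^{-1/2}t_0^{-d/4})$. We give a short proof of both bounds, in every dimension and with smaller logarithmic factors. One inequality compares the empirical and population losses of all bounded vector fields at once. It replaces the empirical Bayes analysis, the Bernstein condition and the covering argument.

The network width in the original theorem must be corrected, because the theorem is false as printed. We prove the bounds at the original depth $O(\log^2n)$ for every width above $t_0^{-d/4}\,\mathrm{polylog}(n)$, and we show that this threshold is necessary up to logarithmic factors.

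## 1 Introduction

An SGM [3] perturbs the data with Gaussian noise, learns the scores of the perturbed laws by denoising score matching [4], and samples by reversing the perturbation. Girsanov's theorem bounds the sampling error by the score error [5]. Two statistical questions remain:

*How accurate is a score network trained on $n$ observations? How large must it be, and how large may it be?*

For kernel estimators, rates under sub-Gaussian tails were obtained in [8, 9]. Luo et al. [10] treat a regularized kernel estimator for compactly supported data through the relative de Bruijn identity. For trained networks, the usual analysis balances an approximation error against a covering number [6, 7]. The works [11, 12] instead compare the trained model with the diffusion started from the empirical measure.

Fu and Lee [1] state the rate $\tilde O(n^{-1}t_0^{-d/2})$ for empirical risk minimization (ERM) under sub-Gaussian tails alone. Their argument combines an induction over higher derivatives, a Rényi information bound, a network for the regularized kernel score, and Bernstein's inequality on a net. The closest later work is by Gao and Jiao [2]. They approximate the score through its local analyticity and then use covering entropy. This gives the same total variation rate, in expectation and up to logarithms, for a loss with one noise draw per observation.

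**Table 1.** Analyses of ERM over ReLU networks for sub-Gaussian data.

| Paper | Loss | Statistical argument | Network size enters the estimation error |
|---|---|---|---|
| [1] | averaged over noise | empirical Bayes, Bernstein, covering | yes |
| [2] | one noise draw | covering, with bounded weights | yes |
| Theorems 2, 3 | as in [1] | Hellinger change of measure | no |

### 1.1 Our contributions

**Score estimation without a complexity term.** For every bounded field, the root empirical and root population score errors differ by at most a Hellinger distance between the smoothed empirical and population laws (Lemma 1). Only this one number has to be controlled (Lemma 2). The oracle inequality for ERM then takes one line. This is the main simplification.

**Neural network score approximation.** Network size no longer affects the rate, so crude estimates suffice, and no bound on the weights is needed (Theorem 1). The analyticity step is the argument of [2, Theorem 3.1], which we reprove in a cruder form. Piecewise polynomial scores also appear in [13].

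**The correct width.** Networks of width much below $t_0^{-d/4}$ and polylogarithmic depth have constant error on some target, however they are trained (Theorem 4). This refutes Theorems 1–3 of [1] as printed. Mu et al. [14] suggested that a size of order $t_0^{-d/2}$ should be unavoidable.

Section 2 fixes the setting, Section 3 states the results, Section 4 outlines the proofs, and Section 5 discusses limitations. The appendix contains complete proofs.

## 2 Preliminaries and Background

### 2.1 Notations and definitions

Let $\|\cdot\|$ be the Euclidean norm and $\gamma_d=\mathcal N(0,I_d)$. The squared Hellinger distance is $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is jointly convex and does not increase under Markov kernels. A *field* is a measurable map $f:\mathbb R^d\times[t_0,T]\to\mathbb R^d$. For nonnegative weights $u=(u_t)$, put
$$\|f\|_u^2=\int_{t_0}^T\!\!\int\|f(y,t)\|^2u_t(y)\,dy\,dt .$$

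**Deep ReLU neural networks.** A network of width $W$ and depth $L$ has at most $L$ hidden layers, each with at most $W$ units. As in [1], its weights are unrestricted.

### 2.2 Score-based generative models

**OU process.** Let $X_t=m_tX_0+\sigma_tZ$, where $m_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, and $X_0\sim P_0$ and $Z\sim\gamma_d$ are independent. Its law is $P_t$, its density is $p_t$, and its score is
$$s(y,t)=\nabla\log p_t(y)=-\sigma_t^{-1}\,\mathbb E[Z\mid X_t=y].\tag{1}$$
Given i.i.d. samples $x^{(1)},\dots,x^{(n)}$ from $P_0$, define $\hat p_t$ and $\hat s$ in the same way from the empirical measure.

**Score matching.** The denoising loss is
$$\ell(\phi,x)=\int_{t_0}^T\mathbb E\|\phi(m_tx+\sigma_tZ,t)+Z/\sigma_t\|^2dt .$$
Conditional expectation is an orthogonal projection. So (1), applied to the empirical measure, gives Vincent's identity [4]:
$$\frac1n\sum_{i=1}^n\ell(\phi,x^{(i)})=\|\phi-\hat s\|_{\hat p}^2+\text{a term independent of }\phi.\tag{2}$$

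**Early stopping.** Let $P^\phi$ be the law of $Y_{T-t_0}$, where
$$dY_u=\bigl(Y_u+2\phi(Y_u,T-u)\bigr)du+\sqrt2\,dB_u,\qquad Y_0\sim\gamma_d.\tag{3}$$

**Problem statement.** For a minimizer $\widehat\phi$ of (2) over a network class, we bound $\|\widehat\phi-s\|_p^2$ and $\mathsf{TV}(P_{t_0},P^{\widehat\phi})$.

## 3 Main Results

### 3.1 Assumptions

The following two assumptions hold throughout.

**Assumption 1 (Sub-Gaussian distribution).** $\mathbb E\exp(\|X_0\|^2/a^2)\le2$ for some $a\ge2$.

An $\alpha$-sub-Gaussian law satisfies this with $a=C_d(1+\alpha+\|\mathbb EX_0\|)$. The proofs in [1] take the mean to be zero and $\alpha$ to be constant.

**Assumption 2 (Polynomial range).** For a fixed $\kappa\ge1$, we have $n\ge3$, $a\le n^\kappa$ and $n^{-\kappa}\le t_0\le1\le T\le n^\kappa$.

Fix any $C_0\ge2+2\kappa(d+1)$ and set
$$\lambda=C_0\log n,\qquad\Lambda=6\sqrt\lambda,\qquad R=a\sqrt\lambda,\qquad A=[-R,R]^d .$$
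The constants $c,C$, and those hidden by $\lesssim$, depend only on $d,\kappa,C_0$. (Constants depend on $d$ in [1] as well.) Note that $\sigma_{t_0}^2\asymp t_0$.

Call a field *admissible* if $\|\phi(y,t)\|_\infty\le\Lambda/\sigma_t$ everywhere. This is the constraint $\|\phi(\cdot,t)\|_\infty\lesssim\sqrt{\log n}/\sigma_t$ of [1]. Let $\mathcal{NN}(W,L)$ be the class of admissible networks of width $W$ and depth $L$.

### 3.2 Score estimation through the Hellinger distance

Write $H_t=\mathsf H(p_t,\hat p_t)$ and $\mathcal H=H_{t_0}^2+\int_{t_0}^T\sigma_t^{-2}H_t^2\,dt$.

**Lemma 1 (Comparison of the two losses).** *For every sample and every admissible field $\phi$,*
$$\Bigl|\,\|\phi-s\|_p-\|\phi-\hat s\|_{\hat p}\Bigr|\lesssim\sqrt{\mathcal H\log n}+n^{-1/2}.$$

**Lemma 2 (Convergence of the smoothed empirical distribution).** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
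$$\mathcal H\lesssim\log\frac R{t_0}\cdot\frac{(R^2/t_0)^{d/2}+\log(2/\delta)}n .$$

On this event the right side of Lemma 1 is $\lesssim\varepsilon_\delta$, where
$$\varepsilon_\delta^2:=\log n\cdot\log\frac{a\log n}{t_0}\cdot\frac{a^dt_0^{-d/2}\log^{d/2}n+\log(2/\delta)}n .$$

### 3.3 Score approximation and estimation by deep neural networks

**Theorem 1 (Neural network score approximation).** *Let $W_0=Ct_0^{-d/4}(a\log n)^{2d+3}$ and $L_0=C\log^2n$. There is $\psi\in\mathcal{NN}(W_0,L_0)$, depending on $P_0$, such that*
$$\mathbb E\|\psi(X_t,t)-s(X_t,t)\|^2\lesssim\frac1{nT}\qquad\text{for every }t\in[t_0,T].$$
*In particular, $\|\psi-s\|_p^2\lesssim1/n$.*

**Theorem 2 (Neural network score estimation).** *With probability at least $1-\delta$, for every class $\mathcal F$ of admissible fields, every minimizer $\widehat\phi$ of (2) over $\mathcal F$ satisfies*
$$\|\widehat\phi-s\|_p\le\inf_{\phi\in\mathcal F}\|\phi-s\|_p+C\varepsilon_\delta .$$
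*In particular, $\|\widehat\phi-s\|_p^2\lesssim\varepsilon_\delta^2$ if $\mathcal F=\mathcal{NN}(W,L)$ with $W\ge W_0$ and $L\ge L_0$.*

### 3.4 Distribution estimation errors of SGMs

**Theorem 3 (Distribution estimation error of $P_{t_0}$).** *Let $T\ge\log n$, $W\ge W_0$ and $L\ge L_0$, and let $\widehat\phi$ minimize (2) over $\mathcal{NN}(W,L)$. With probability at least $1-\delta$,*
$$\mathsf{TV}(P_{t_0},P^{\widehat\phi})\lesssim\varepsilon_\delta .$$
*For a measurable choice of $\widehat\phi$, the expected distance is $\lesssim\varepsilon_{1/2}$.*

The condition $T\ge\log n$ makes the initialization error $e^{-T}$ negligible, which [1] also requires. If $\mathsf{TV}(P_0,P_{t_0})=\tilde O(t_0^{\beta/2})$, then $t_0=n^{-2/(d+2\beta)}$ gives the usual rate $\tilde O(n^{-\beta/(d+2\beta)})$ for $P_0$.

**Remark 1 (Comparison with [1]).** Theorems 2 and 3 of [1] assume $d\ge3$ and use width $O(n^{3/(2k)}\log n)$, where
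$$\frac{6\log n}{(d-2)\log(1/t_0)}\vee\frac d2\le k\lesssim\frac{\log n}{\log\log n}.\tag{4}$$
Such a $k$ exists only if $\log\log n\lesssim\log(1/t_0)$. For constant $a$, this gives $\log(a\log n/t_0)\lesssim\min(\log n,t_0^{-1})$, and hence
$$\varepsilon_\delta^2\lesssim a^dt_0^{-d/2}n^{-1}\log^{d/2+2}n+t_0^{-1}n^{-1}\log n\cdot\log(2/\delta).$$
This is their bound for every $\delta$, with $\log^{d/2+4}n$ improved to $\log^{d/2+2}n$. The loss, the sampler, the depth and the sup-norm constraint are theirs. The width is different, and it has to be.

**Theorem 4 (Necessary network size).** *There is $c>0$ with the following property. If*
$$W^2L^2\log(2WL)\log n\le c\,t_0^{-d/2},$$
*then some centered law $P_0$ on the unit ball satisfies $\mathsf{TV}(P_{t_0},P^\phi)>1/100$ for every $\phi\in\mathcal{NN}(W,L)$.*

**Remark 2 (The printed width is impossible).** A centered law on the unit ball is $1$-sub-Gaussian. Take $d\ge3$, $t_0=n^{-1/d}$ and any $T\in[\log n,n^\kappa]$. Every $k$ in (4) has $n^{3/k}\le t_0^{1-d/2}$, so Theorem 4 applies to the class of [1] for large $n$. Every network in that class then has total variation error above $1/100$. By (11) below, its score error is also bounded away from zero. Theorems 1–3 of [1] assert that these errors tend to zero.

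The faulty step is the Taylor remainder estimate in [1, Appendix D.2]. It bounds $|\frac1n\sum_i(h_i-h)^j|$ by $|\tilde h-h|^j$, where $\tilde h=(\frac1n\sum_ih_i^j)^{1/j}$. For $j=2$ and $h=\tilde h$, this fails unless all the $h_i$ are equal.

The abstract of [1] announces width $O(n^{3/d}\log n)$ for all $t_0\gtrsim n^{-2/d}\log n$. For $d\le5$, Theorems 1–3 prove this version, since $W_0=\tilde O(\sqrt n)$. For $d\ge7$, Theorem 4 refutes it: take $t_0=n^{-b}$ with $12/d^2<b<2/d$.

## 4 Proof Sketch

### 4.1 Proof sketch of Lemmas 1 and 2

The two losses use different weights, $p$ and $\hat p$, and different targets, $s$ and $\hat s$. Under the intermediate weight $\sqrt{p_t\hat p_t}$, the squared distance between the targets is exactly $-2\frac d{dt}H_t^2$. For bounded fields, switching among the three weights costs only a Hellinger distance. Clipping the targets and applying the triangle inequality gives Lemma 1. Lemma 2 follows from the variance of a kernel density estimator and one concentration inequality.

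### 4.2 Proof sketch of Theorem 1

Where $p_t$ is not tiny, the score is holomorphic at spatial scale $\sigma_t/(a\log n)$. It is therefore close to a polynomial of degree $O(\log n)$ on each of $\tilde O(t_0^{-d/2})$ cells. A layer of width $N$ stores $N^2$ coefficients, which explains the exponent $d/4$.

### 4.3 Proof sketch of Theorems 2–4

Theorem 2 applies Lemma 1 to $\widehat\phi$ and to a competitor. Theorem 3 then follows from Girsanov's theorem. For Theorem 4, there are $\exp(ct_0^{-d/2})$ well-separated targets, and a small class has too few distinguishable drifts to generate them all. The upper bounds do not use Theorem 4.

## 5 Conclusion and Discussion

### 5.1 Conclusion

The rate $\tilde O(n^{-1}t_0^{-d/2})$ comes from Gaussian smoothing of the sample. ERM attains it over any bounded class that approximates the score, however large the class is.

### 5.2 Limitations and future work

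**Logarithmic gap.** The widths in Theorems 1 and 4 differ by a polylogarithmic factor. We do not decide what happens between them.

**Other losses and faster rates.** Identity (2) needs the loss averaged over the noise, so our argument does not cover the loss of [2]. It also cannot give the faster rates that small classes achieve on very smooth densities.

# Appendix

We use two tail estimates. First, $\|X_t\|^2\le\|X_0\|^2+\|Z\|^2$ by Cauchy–Schwarz. Since $a\ge2$,
$$\mathbb Ee^{\|X_t\|^2/a^2}\lesssim1,\qquad P_t(A^c)\lesssim e^{-\lambda}.\tag{5}$$
Second, let $\Pi_b$ clip each coordinate to $[-b/\sigma_t,b/\sigma_t]$. For *any* initial law, (1) and Jensen's inequality give
$$\mathbb E\|(s-\Pi_bs)(X_t,t)\|^2\le d\sigma_t^{-2}\,\mathbb E(|Z_1|-b)_+^2\le d\sigma_t^{-2}e^{-b^2/2}.\tag{6}$$

## A From Score Matching to Hellinger Distance

*Proof of Lemma 1.* Let $r_t=\sqrt{p_t\hat p_t}$.

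**Step 1: Changing the target.** This step is the Hellinger form of the classical relative de Bruijn identity, whose Kullback–Leibler form is used in [15, 10]. The Fokker–Planck equation $\partial_tp=\Delta p+\nabla\cdot(yp)$ reads
$$\partial_t\log p=\nabla\cdot s+\|s\|^2+y\cdot s+d,$$
and likewise for $\hat p$. Average the two equations. Since $\nabla\log r=(s+\hat s)/2$, the parallelogram law gives
$$\partial_tr=\Delta r+\nabla\cdot(yr)+\tfrac14\|s-\hat s\|^2r .$$
Integrate over $\mathbb R^d\times[t_0,T]$ against $\vartheta(y/\rho)$, where $\vartheta$ is smooth, radially decreasing, compactly supported and equal to $1$ near $0$. Let $\rho\to\infty$. The first two terms on the right vanish in the limit, by integration by parts and dominated convergence. The last converges monotonically. Hence
$$\|s-\hat s\|_r^2=4\int r_T-4\int r_{t_0}\le4-4\int r_{t_0}=2H_{t_0}^2.\tag{7}$$

**Step 2: Changing the weight.** Let $f$ be a difference of two admissible fields, so that $\|f\|^2\le4d\Lambda^2/\sigma_t^2$. Since $r$ lies between $p$ and $\hat p$, any $u,v\in\{p,\hat p,r\}$ satisfy $|\sqrt u-\sqrt v|\le|\sqrt p-\sqrt{\hat p}|$. The triangle inequality for $f\sqrt u$ and $f\sqrt v$ in $L^2(dy\,dt)$ gives
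$$\|f\|_u\le\|f\|_v+\Gamma,\qquad\Gamma:=2\Lambda\sqrt{d\mathcal H}.\tag{8}$$

**Step 3: Combining the two.** The map $\Pi=\Pi_\Lambda$ is a contraction and fixes $\phi$. By (6), $\|\Pi s-s\|_p^2\lesssim Tt_0^{-1}e^{-18\lambda}\le1/n$. Using (8) and then (7),
$$\begin{aligned}\|\phi-s\|_p&\le\|\phi-\Pi\hat s\|_p+\|\Pi\hat s-\Pi s\|_p+\|\Pi s-s\|_p\\&\le\|\phi-\Pi\hat s\|_{\hat p}+\|\Pi\hat s-\Pi s\|_r+2\Gamma+Cn^{-1/2}\\&\le\|\phi-\hat s\|_{\hat p}+\sqrt2H_{t_0}+2\Gamma+Cn^{-1/2}.\end{aligned}$$
Since (6) holds for every initial law, the same argument applies with $(p,s)$ and $(\hat p,\hat s)$ exchanged. ∎

## B Convergence of the Smoothed Empirical Distribution

We use the following inequality [17, Corollary 3]. Let $S$ be a function of independent variables, and let $S^{(i)}$ be its value after the $i$-th variable is resampled. If $\sum_i\mathbb E'(S-S^{(i)})_+^2\le v$ almost surely, where $\mathbb E'$ averages over the resampled variables, then $\Pr(S>\mathbb ES+x)\le e^{-x^2/(4v)}$ for all $x>0$.

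*Proof of Lemma 2.* In this proof $p=p_{t_0}$ and $\hat p=\hat p_{t_0}=\frac1n\sum_ik_{x^{(i)}}$, where $k_x$ is the density of $\mathcal N(m_{t_0}x,\sigma_{t_0}^2I_d)$.

**Step 1: Time $t_0$.** Let $G=\int(\hat p-p)^2/(\hat p+p)$, so that $H_{t_0}^2\le G$. Since $k_x\le\sigma_{t_0}^{-d}$, we have $\operatorname{Var}\hat p(y)\le\sigma_{t_0}^{-d}p(y)/n$. With (5), this gives
$$\mathbb EG\le\int_A\frac{\operatorname{Var}\hat p}p+2P_{t_0}(A^c)\lesssim\frac{(R^2/t_0)^{d/2}}n .$$

The integrand of $G$ is convex in $\hat p$. Its derivative is $g=2w-w^2$, where $w=(\hat p-p)/(\hat p+p)\in[-1,1]$, so $g^2\le9w^2$. If $x^{(i)}$ is replaced by an independent $x'$, convexity gives $G-G^{(i)}\le\frac1n\int g\,(k_{x^{(i)}}-k_{x'})$. By Jensen's inequality,
$$\sum_i\mathbb E'(G-G^{(i)})_+^2\le\frac2n\int g^2(\hat p+p)\le\frac{18G}n .$$
Since $(\sqrt G-\sqrt{G^{(i)}})_+\le(G-G^{(i)})_+/\sqrt G$, the concentration inequality applies to $S=\sqrt G$ with $v=18/n$. With probability at least $1-\delta/2$,
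$$H_{t_0}^2\lesssim\frac{(R^2/t_0)^{d/2}+\log(2/\delta)}n.\tag{9}$$
A discrete counterpart of (9) is [16, Lemma 4].

**Step 2: Times up to $t_0+\log R$.** We have $H_t\le H_{t_0}$ and $\sigma_t^{-2}\le1+1/(2t)$. So these times contribute $\lesssim\log(R/t_0)H_{t_0}^2$ to $\mathcal H$.

**Step 3: Later times.** Let $u\ge\log R\ge1$, and let $K_u(x,\cdot)=\mathcal N(m_ux,\sigma_u^2I_d)$. Let $\pi$ be the projection onto $A$, and put $D(y)=\|y-\pi y\|$.

We use Doeblin's argument. For $x\in A$, the density of $K_u(x,\cdot)$ is at least $\prod_j\varphi(|y_j|+m_uR)$, where $\varphi$ is the $\mathcal N(0,\sigma_u^2)$ density. This minorant has mass $1-\theta$ with $\theta\le dRm_u/\sigma_u$. Thus $K_u=(1-\theta)\nu+\theta K'$ on $A$, for a fixed law $\nu$ and a Markov kernel $K'$. By convexity, applying $\pi$ and then $K_u$ contracts $\mathsf H^2$ by the factor $\theta$.

Also $\mathsf H^2(K_u(y,\cdot),K_u(\pi y,\cdot))\le m_u^2D(y)^2/(4\sigma_u^2)$. Convexity and the triangle inequality therefore give
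$$H_{t_0+u}^2\lesssim Re^{-u}H_{t_0}^2+e^{-2u}\int D^2(p+\hat p).$$
So the later times contribute $\lesssim H_{t_0}^2+a^{-2}\int D^2(p+\hat p)$.

Outside $A$ we have $D(y)^2\le\|y\|^2-R^2$, so (5) gives $\int e^{D^2/a^2}p\le1+C/n$. Hence $a^{-2}\int D^2p\le C/n$. By Jensen's inequality and independence,
$$\mathbb E\exp\Bigl(na^{-2}\int D^2\hat p\Bigr)\le(1+C/n)^n\le e^C .$$
By Markov's inequality, $a^{-2}\int D^2\hat p\lesssim\log(2/\delta)/n$ with probability at least $1-\delta/2$. Together with (9), this proves the lemma. ∎

## C Score Approximation by Deep Neural Networks

We use one existing approximation result ([18]; [19, Lemma 4.2]). For $\epsilon\in(0,1/2)$, some ReLU network of constant width and depth $O(\log(1/\epsilon))$ computes $xy$ on $[-1,1]^2$ within $\epsilon$.

*Proof of Theorem 1.* Define
$$F(y,t)=\mathbb E\exp\Bigl(-\frac{\sum_k(y_k-m_tX_{0,k})^2}{2\sigma_t^2}\Bigr).$$
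Then $p_t=(2\pi\sigma_t^2)^{-d/2}F$ and $s=\nabla_y\log F$. Call $(y,t)\in A\times[t_0,T]$ *typical* if $F(y,t)\ge e^{-\lambda}$. Let $\eta=c/(a\lambda)$ with $c$ small, and let $M=1/(\eta\sigma_{t_0})$.

**Step 1: Analyticity** (compare [2, Theorem 3.1]). Fix a typical point $(y_*,t_*)$, and mark values at this point by a star. For $x\in\mathbb R^d$, put
$$w=(y_*-m_*x)/\sigma_*,\qquad U=1+\|w\|^2/2+\|x\|^2/a^2 .$$
Let $\mathbb E_*$ be expectation under the posterior $e^{-\|w\|^2/2}P_0(dx)/F_*$. Assumption 1 gives $\mathbb E_*e^U\le2e/F_*\le e^{2\lambda}$.

Consider complex $(y,t)$ with $\|y-y_*\|_\infty<2\eta\sigma_*$ and $|t-t_*|<2\eta t_*$. There $|m_t-m_*|\le2\eta t_*e^{-t_*/2}\lesssim\eta\sigma_*^2$. It follows that
$$\sigma_*^2/\sigma_t^2=1+O(\eta),\qquad(y-m_tx)/\sigma_*=w+O(\eta a\sqrt U).$$
So the exponent in $F$ differs from $-\|w\|^2/2$ by at most $C\eta aU\le U/(10\lambda)$. By domination, $F$ is holomorphic on this polydisc. By Jensen's inequality,
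$$|F/F_*-1|\le\mathbb E_*e^{U/(10\lambda)}-1\le e^{1/5}-1<\tfrac12 .$$
Thus $\log(F/F_*)$ is holomorphic and bounded by $1$. By Cauchy's estimate, $s$ is holomorphic with $\|s\|_\infty\le M$ on the polydisc with half these radii.

**Step 2: Piecewise polynomials.** Cover $A$ by the $J^d$ cells $z+[0,h)^d$ of a grid with lower corner $(-R,\dots,-R)$, where $h=\eta\sigma_{t_0}/4$ and $J\lesssim a^2\lambda^{3/2}t_0^{-1/2}$. Cover $[t_0,T]$ using the $O(a\lambda^2)$ nodes $\tau_j=t_0(1+\eta/4)^j$. Let $\chi_j$ be the piecewise linear hat functions of these nodes, which sum to one. Use the local coordinates
$$\xi=(y-z)/h,\qquad\omega_j=4(t-\tau_j)/(\eta\tau_j).$$
A *block* is the product of a cell and a set $\{\chi_j>0\}$. On it, $\|\xi\|_\infty\le1$ and $|\omega_j|\le1$.

Suppose a block contains a typical point. Since $3h<\eta\sigma_*$ and $3\eta\tau_j/4<\eta t_*$, Step 1 applies on the complex polydisc $\|\xi\|_\infty\le2$, $|\omega_j|\le2$. The Taylor coefficients of $s$ in $(\xi,\omega_j)$ therefore satisfy $\|c_{j,\nu}(z)\|_\infty\le M2^{-|\nu|}$. On all other blocks, set $c_{j,\nu}(z)=0$.

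Since $\log M\lesssim\lambda$, we may truncate at degree $O(\lambda)$ in each variable and obtain
$$\Bigl\|s(y,t)-\sum_{j,\nu}c_{j,\nu}(z)\,\chi_j(t)\,(\xi,\omega_j)^\nu\Bigr\|\le e^{-\lambda}\quad\text{at every typical point.}\tag{10}$$
Here $z$ is the corner of the cell containing $y$. The sum has $O(a\lambda^{d+3})$ terms. Clipping $\omega_j$ to $[-1,1]$ changes none of them.

**Step 3: The network.** Let $N=\lceil J^{d/2}\rceil$. We evaluate the sum in (10) in three stages. The first two follow the locate-and-look-up scheme of [19].

*Locating the cell.* For $u\in[0,N^2)$, the two base-$N$ digits of $\lfloor u\rfloor$ are
$$i=\sum_{k=1}^{N-1}\mathbf 1\{u\ge kN\},\qquad i'=\sum_{k=1}^{N-1}\mathbf 1\{u-iN\ge k\}.$$
Replace $\mathbf 1\{v\ge0\}$ by the ramp that rises on $[-\rho,0]$. This gives a network of width $O(N)$ and constant depth, which is exact unless the fractional part of $u$ exceeds $1-\rho$.

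Apply it to each $(y_k+R)/h$ to obtain $\xi$ and the integer coordinates of the cell. The cell's serial number in $\{0,\dots,J^d-1\}$ is linear in these coordinates. Apply the network again to obtain the digits $(i,i')$ of this number. For small $\rho$, all of this is exact on $A$ outside a set $\Omega$ of volume at most $e^{-\lambda}$.

*Reading a coefficient.* Let $e_k(v)=(1-|v-k|)_+$. Any $N\times N$ table $c$ with entries in $[-M,M]$ satisfies
$$c(i,i')+M=\sum_k\mathrm{ReLU}\Bigl(\sum_{k'}\bigl(c(k,k')+M\bigr)e_{k'}(i')-2M\bigl(1-e_k(i)\bigr)\Bigr).$$
So each coefficient in (10) costs width $O(N)$ and constant depth.

*Multiplying.* Each coordinate of a term in (10) is $M$ times a product of $O(\lambda)$ factors in $[-1,1]$, of which at most $d+3$ are distinct. Multiply them one at a time with accuracy $\epsilon$, clipping to $[-1,1]$ after each product. The errors add, so $\log(1/\epsilon)=O(\lambda)$ makes the total error over all terms at most $e^{-\lambda}$.

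Running the terms in parallel takes depth $O(\lambda^2)$ and width
$$O(Na\lambda^{d+3})\lesssim t_0^{-d/4}(a\lambda)^{2d+3}.$$
Finally, clip each output coordinate at the piecewise linear level $\frac\Lambda2\sum_j\chi_j(t)/\sigma_{\tau_j}$. Since $\sigma_t/\sigma_{\tau_j}\in[\frac12,2]$ where $\chi_j>0$, this level equals $b/\sigma_t$ with $b=b(t)\in[\Lambda/4,\Lambda]$. The result is a network $\psi\in\mathcal{NN}(W_0,L_0)$.

**Step 4: Approximation error.** Fix $t$. At typical points with $y\notin\Omega$, we have $\|\psi-\Pi_bs\|\le2e^{-\lambda}$. By (5) and $p_t\le\sigma_{t_0}^{-d}F\le\sigma_{t_0}^{-d}$, the remaining $y$ have $P_t$-mass $\lesssim(R/\sigma_{t_0})^de^{-\lambda}$. For those $y$, we have $\|\psi-\Pi_bs\|^2\lesssim\lambda/t_0$. Adding the clipping error (6), in which $b^2/2\ge\lambda$, gives
$$\mathbb E\|\psi(X_t,t)-s(X_t,t)\|^2\lesssim\frac\lambda{t_0}\Bigl(\frac{R^2}{t_0}\Bigr)^{d/2}e^{-\lambda}\lesssim\frac1{nT}$$
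by the choice of $C_0$. ∎

## D Neural Network Score Estimation and Distribution Estimation

*Proof of Theorem 2.* Work on the event of Lemma 2. For any $\phi\in\mathcal F$, Lemma 1 and (2) give
$$\|\widehat\phi-s\|_p\le\|\widehat\phi-\hat s\|_{\hat p}+C\varepsilon_\delta\le\|\phi-\hat s\|_{\hat p}+C\varepsilon_\delta\le\|\phi-s\|_p+2C\varepsilon_\delta .$$
For the network class, take $\phi=\psi$. ∎

If $\widehat\phi$ minimizes (2) only within $\tau$, the same proof adds $\sqrt\tau$ to the bound.

We now use two standard facts. First, the equation in (3) with $\phi=s$ and $Y_0\sim P_T$ has marginals $P_{T-u}$ [20]. Second, consider two solutions with the same initial law, one driven by $f$ and the other by an admissible $f'$. Suppose that $f$ is admissible, or that $f=s$ and $Y_0\sim P_T$. By Girsanov's theorem and Pinsker's inequality [5], their terminal laws satisfy
$$2\,\mathsf{TV}^2\le\mathbb E\int_0^{T-t_0}\|(f-f')(Y_u,T-u)\|^2du,$$
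where $Y$ is the solution driven by $f$.

*Proof of Theorem 3.* The OU kernel preserves $\gamma_d$, so $\mathsf{TV}(P_T,\gamma_d)\le m_T\sigma_T^{-1}\mathbb E\|X_0-Z\|\lesssim ae^{-T}$. With the two facts above, every admissible $\phi$ satisfies
$$\mathsf{TV}(P_{t_0},P^\phi)\le\|\phi-s\|_p+Cae^{-T}.\tag{11}$$
Apply Theorem 2 and note that $ae^{-T}\le a/n\lesssim\varepsilon_\delta$ when $a\le n$. When $a>n$, we have $\varepsilon_\delta\gtrsim1$ and the claim is trivial. Integrating the tail bound gives the bound in expectation. ∎

## E A Lower Bound on the Network Size

We use two existing results.

- Scalar ReLU networks on $\mathbb R^{d+1}$ of width $W$ and depth $L$ have pseudo-dimension $V\lesssim W^2L^2\log(2WL)$ [21].
- For any probability measure $\mu$, a $[0,1]$-valued class of pseudo-dimension $V$ has an $\epsilon$-cover in $L^1(\mu)$ of size at most $e(V+1)(2e/\epsilon)^V$ [22].

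*Proof of Theorem 4.* For small $c$, the hypothesis forces $t_0$ to be small.

**Step 1: Many separated targets.** Choose points $\pm z_1,\dots,\pm z_{2K}$ in the unit ball at mutual distance at least $C\sqrt{t_0}$, with $K\asymp t_0^{-d/2}$. For $v\in\{0,1\}^K$, let $P_0^v$ be uniform on $\{\pm z_{2i-v_i}:1\le i\le K\}$.

By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $e^{K/8}$ words at mutual Hamming distance at least $K/4$. The corresponding laws are at least $1/4$ apart in total variation. For large $C$, rounding $X_{t_0}/m_{t_0}$ to the nearest point recovers $X_0$ with probability at least $15/16$. So the laws $P_{t_0}^v$, $v\in\mathcal V$, are at least $1/8$ apart.

Suppose each $v\in\mathcal V$ has a network $\phi_v\in\mathcal{NN}(W,L)$ with $\mathsf{TV}(P^v_{t_0},P^{\phi_v})\le1/100$. Then the laws $P^{\phi_v}$ are at least $1/10$ apart. Let $Y$ solve (3) with $\phi_v$. Put $b=2\Lambda/\sigma_{t_0}\ge1$, so that $\|2\phi_v\|_\infty\le b$.

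**Step 2: The sampler stays in a cube.** Choose $\rho=\rho(d)$ with $P_{t_0}^v(\|y\|_\infty\ge\rho)\le1/100$ for all $v$, and let $Q=(-b-\rho,b+\rho)^d$. Suppose $Y$ is first outside $Q$ at a time $\tau\le u:=T-t_0$, say with $Y_\tau^i\ge b+\rho$. Then
$$e^{-(u-\tau)}Y_u^i\ge\rho+\sqrt2\int_\tau^ue^{-(w-\tau)}dB_w^i .$$
Given the past at $\tau$, the integral is a centered Gaussian, so $Y_u^i\ge\rho$ with conditional probability at least $1/2$. The case $Y_\tau^i\le-b-\rho$ is symmetric. Since $\Pr(\|Y_u\|_\infty\ge\rho)\le2/100$, the process leaves $Q$ with probability at most $4/100$.

**Step 3: Its marginals are not concentrated.** Fix any time $u$, and remove the drift $2\phi_v$ during $[(u-b^{-2})_+,u]$. The modified process has density at most $b^d$ at time $u$. Under its law, the Girsanov density of the original process has second moment at most $e^{d/2}$. By Cauchy–Schwarz,
$$\mathbb Ef(Y_u)\lesssim b^{d/2}\|f\|_{L^2(dy)}\qquad\text{for all }f\ge0.\tag{12}$$

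**Step 4: Counting.** For $v'\ne v$, let $\phi'$ equal $\phi_{v'}$ on $Q$ and $\phi_v$ outside $Q$. The samplers for $\phi'$ and $\phi_{v'}$ agree until they leave $Q$. By Step 2, $\mathsf{TV}(P^{\phi_v},P^{\phi'})\ge6/100$.

Let $\mu$ be uniform on $Q\times[t_0,T]$. Both $b$ and $T$ are at most polynomial in $n$. The Girsanov–Pinsker bound, (12) and Jensen's inequality therefore give
$$1\lesssim\mathbb E\int_0^{T-t_0}\mathbf 1_Q(Y_u)\,\|(\phi_v-\phi_{v'})(Y_u,T-u)\|^2du\le n^C\|\phi_v-\phi_{v'}\|_{L^1(\mu)}^{1/2}.$$
So the $\phi_v$ are $n^{-C'}$-separated in $L^1(\mu)$. Rescale each of the $d$ output coordinates to $[0,1]$ and apply the two cited results. This gives
$$t_0^{-d/2}\lesssim\log|\mathcal V|\lesssim W^2L^2\log(2WL)\log n,$$
which contradicts the hypothesis when $c$ is small. ∎
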